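\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{\bf\emph{Lemma}}
\newtheorem{prop}{\bf\emph{Proposition}}
\newtheorem{thm}{\bf\emph{Theorem}}
\newtheorem{rmk}{\bf\emph{Remark}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ag}[1]{\mathsf{#1}}
\newcommand{\cJ}{\mathcal{J}}

\title{\LARGE \bf Compatibility of the Friedkin--Johnsen Model with Eventually Constant Binary Observations Is $\Sigma^1_1$-Complete on Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a Friedkin--Johnsen (FJ) model on a known directed network can reproduce an infinite sequence of binary observations exactly, for some choice of stubbornness and initial opinions. Finite abstractions are known to approximate the outputs at all times if the dynamics is contractive and few opinions come near the threshold. We determine what happens without the second assumption. The verification problem is then $\Sigma^1_1$-complete, so it is harder than deciding the truth of sentences of first-order arithmetic. This holds for a fixed number $n$ of agents and a fixed observation sequence that is constant from time three on, with one row of the influence matrix as the only input. It persists under an arbitrarily strong contraction requirement. As a consequence, there are a rational network and eventually constant observations that a contractive FJ model generates, but no FJ model with computable parameters does. No grid on that network, however fine, approximately simulates this model with precision below $1/n$. The proof stores an infinite computation in the continued fraction digits of rotation angles, and uses agents whose outputs stop changing to enforce exact linear recurrences.
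\end{abstract}

\section{Introduction}
A model of opinion formation is useful only if it can be checked against data, and such data often record just the side that each individual takes. For the Friedkin--Johnsen (FJ) model~\cite{fj}, Xing, Raghavan, Schaub, and Johansson~\cite{xing} carry out this check on a finite grid of parameters. Their approximate simulation relation controls the outputs at every time, so it also applies to unbounded statements, such as ``after the third round nobody changes sides again.'' It requires a contraction condition and a margin around the threshold, and they ask for a relaxation of the margin assumption. This paper shows that the assumption cannot be dropped: without it, statements of this form are as hard to verify as their logical form permits.

\subsection{Related Work}
Estimation of networks from binary data is studied in~\cite{xing2}. Computational limits are known for learning networks from threshold dynamics~\cite{chistikov} and for Bayesian opinion exchange~\cite{hazla}. These results concern finitely many observations, as does the problem formulated in~\cite{xing}.

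The sign of a linear recurrence over an infinite horizon is the subject of the Positivity Problem. Ouaknine and Worrell~\cite{ow} related it to Diophantine approximation, through recurrences that detect the times at which a rotation almost returns to its start. Recurrences can be embedded in Markov chains by separating positive and negative parts~\cite{akshay}. We use both ideas.

For linear systems with unknown parameters, point-to-point reachability is decidable with one parameter and Skolem-hard with two~\cite{baier1}. In nondegenerate cases, the parameters of a Markov chain that satisfy a prefix-independent property can be computed up to a null set~\cite{baier2}. Hilbert's tenth problem yields the undecidability of multiple reachability from an algebraic initial set~\cite{karimov}, a problem whose positive instances are recursively enumerable. Undecidability of positivity for polynomial maps is reported in~\cite{polymaps}.

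The closest encoding technique is that of Hieronymi and Tychonievich~\cite{ht}, who store arbitrary integer sequences in the best approximations of a few real numbers. They decode the sequences by first-order formulas with nested quantifiers. Here decoding must be done by polynomial inequalities under a single universal quantifier over time.

\subsection{Contribution}
We prove that exact compatibility with an infinite, eventually constant observation sequence is $\Sigma^1_1$-complete on directed networks (Theorem~\ref{thm:main}). The influence matrix is known exactly, and no prior restriction is placed on stubbornness or initial opinions. In the compatible instances, all agents can be taken almost totally stubborn.

We deduce that some such observations have only noncomputable, and even only non-hyperarithmetical, explanations (Proposition~\ref{prop:noncomp}). Hence the simulation theorem of~\cite{xing} fails without its margin assumption, for precision below $1/n$, even if the grid is replaced by all computable configurations on the given network. The constant $n$ is large and we do not estimate it.

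An intermediate result is that simultaneous strict positivity of linear recurrences with real parameters is $\Sigma^1_1$-hard (Lemma~\ref{lem:rec}). We know of no earlier lower bound at this level for either problem.

\subsection{Outline}
Section~\ref{sec:pre} collects definitions and states the problem. Section~\ref{sec:main} proves the results, Section~\ref{sec:ex} works through a three-agent example, and Section~\ref{sec:con} lists open questions.

\subsubsection*{Notation}
We write $\NN=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|y-y'\|_{\mathrm H}$ for the fraction of entries in which two binary vectors differ. The square $d^2$ of a vector is taken entrywise. The generating function of a sequence $f$ is $\hat f(z)=\sum_{t\ge0}f(t)z^t$. A word such as $110^\infty$ denotes the sequence $1,1,0,0,\dots$, indexed from time $0$.

\section{Preliminaries}\label{sec:pre}
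\subsection{The Friedkin--Johnsen Model}
A \emph{network} is a rational row-stochastic matrix $W\in\RR^{n\times n}$, and a \emph{configuration} is a pair $(x(0),\lambda)\in[0,1]^{2n}$. With $\Lambda=\mathrm{diag}(\lambda)$, opinions evolve by
\[
x(t+1)=(I-\Lambda)Wx(t)+\Lambda x(0).
\]
Fix a rational $\gamma\in(0,1)$. The output $y_i(t)$ is $1$ if $x_i(t)\ge\gamma$ and $0$ otherwise.

We use the \emph{state} $u_i=x_i-\gamma$, the \emph{gain} $a_i=1-\lambda_i$, and the \emph{offset} $b_i=(1-a_i)u_i(0)$, so that
\begin{equation}\label{eq:run}
u_i(t+1)=a_i(Wu(t))_i+b_i .
\end{equation}
We call $(Wu(t))_i$ the \emph{input} of agent $i$. A \emph{run} is a solution of~\eqref{eq:run} with $a\in[0,1]^n$ and arbitrary $u(0)\in\RR^n$. Runs are bounded. Multiplying all states by a number, or adding a number to all of them, gives a run with the same gains. In particular, every run has the same outputs as some configuration.

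The state of an agent $\ag f$ is written $\ag f(t)$. An agent \emph{listens to} a nonzero nonnegative combination of agents if its row of $W$ is proportional to the coefficients. A \emph{constant} listens only to itself, so its state never changes. A \emph{relay} of $\ag f$ is another agent that listens only to $\ag f$. A \emph{pulse} is a relay of a private constant. Its state is the same at all $t\ge1$, and with any positive gain its states at times $0$ and $1$ can be chosen freely.

\subsection{Analytical Sets}
A set $S\subseteq\NN$ is $\Sigma^1_1$ if $S=\{M:\exists f\in\NN^\NN\ \varphi(M,f)\}$ for an arithmetical formula $\varphi$, that is, one that quantifies only over integers. Complements of such sets are $\Pi^1_1$. Sets in both classes are \emph{hyperarithmetical}, and so are the reals with such binary expansions. All computable reals, and thus all algebraic ones, are hyperarithmetical.

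We use three classical facts~\cite[Ch.~16]{rogers}, \cite[Ch.~I, III]{sacks}.
\begin{itemize}
\item[(F1)] For every $\Sigma^1_1$ set $S$ there is a uniformly decidable family of trees $T_M$ of finite integer sequences such that $M\in S$ iff $T_M$ has an infinite branch.
\item[(F2)] There are sets that are $\Sigma^1_1$-complete under computable many-one reductions, and they are not $\Pi^1_1$.
\item[(F3)] For arithmetical $\varphi$, the set of $M$ such that $\varphi(M,f)$ holds for some hyperarithmetical $f$ is $\Pi^1_1$.
\end{itemize}

Every decidable relation on $\NN$ is a projection of the set of zeros in natural numbers of an integer polynomial~\cite{mat}. Apply this to the relation ``$j$ codes a child in $T_M$ of the node coded by $i$,'' and write each code and each witness as a sum of four squares. We obtain an integer $m$ and a nonconstant integer polynomial $P$ such that $M\in S$ iff there are $d_1,d_2,\ldots\in\ZZ^m$ with
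\begin{equation}\label{eq:chain}
P(M,d_k^2,d_{k+1}^2)=0\quad\text{for all }k\ge1 .
\end{equation}
Here $d_{k+1}$ holds a node and a witness that it is a child of the node held by $d_k$.

\subsection{Approximate Simulation}
If one FJ model $\delta$-approximately simulates another in the sense of~\cite[Def.~2]{xing}, their outputs satisfy $\|y(t)-y'(t)\|_{\mathrm H}\le\delta$ for all $t\in\NN$. This is the only property of the relation that we need. By~\cite[Thm.~1]{xing}, a model is so simulated by a model on a sufficiently fine rational grid, provided that $\|(I-\Lambda)W\|<1$ and
\begin{equation}\label{eq:margin}
|\{i:|x_i(t)-\gamma|\le\sqrt{2\delta}\}|\le\delta n/2\quad\text{for all }t .
\end{equation}
Condition~\eqref{eq:margin} is Assumption~2 of that paper.

\subsection{Specification and Problem Statement}
We take the specification of~\cite{xing} with an infinite horizon.

{\bf Problem.} Given a network $W$, an eventually constant sequence $\tilde y(0),\tilde y(1),\ldots\in\{0,1\}^n$, and a rational $\kappa\ge0$, decide whether some configuration satisfies $\|y(t)-\tilde y(t)\|_{\mathrm H}\le\kappa$ for all $t\in\NN$.

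The sequence is given as a finite list whose last term repeats. For $\kappa<1/n$ the condition is $y=\tilde y$, and we say that the configuration \emph{generates} $\tilde y$. At each time, the condition is a Boolean combination of rational polynomial inequalities in the configuration. Hence every finite horizon is decidable~\cite{tarski}, and the Problem belongs to $\Sigma^1_1$.

\begin{rmk}\label{rmk:margin}
A margin makes the infinite horizon harmless. Let $\bar\rho<1$ and $0<\delta<2/n$ be rational. If $\|(I-\Lambda)W\|\le\bar\rho$, then $\|x(t)-x(T)\|\le\bar\rho^{\,T}\sqrt n/(1-\bar\rho)$ for $t\ge T$. Choose $T$ after the last change of $\tilde y$ so that this bound is below $\sqrt{2\delta}$. If~\eqref{eq:margin} holds at time $T$, no output changes afterwards. Testing the norm bound, the outputs, and~\eqref{eq:margin} up to time $T$ thus gives an algorithm that accepts only compatible observations, and accepts all those generated under both conditions.
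\end{rmk}

\section{Main Results}\label{sec:main}
Fix a $\Sigma^1_1$ set $S$ and its polynomial $P$. We first express~\eqref{eq:chain} by strict positivity of recurrences (Lemmas~\ref{lem:trig} and~\ref{lem:rec}). We then show that FJ networks can check and produce recurrences (Lemmas~\ref{lem:check} and~\ref{lem:gen}).

The unknowns of the first step are real numbers $s_0$, $\theta_0$, and $\theta_{\tau,i}$ with $\tau\in\{1,2\}$ and $0\le i\le m$. The indices with the same $\tau$ form a \emph{track}, and $\bar\tau=3-\tau$. The idea is that, when $s\theta_0$ is very close to an integer, the two tracks display two consecutive terms of~\eqref{eq:chain}. The terms are stored as digits in expansions of Ostrowski type~\cite{ostrowski}.

For integers $s\ge1$ and every index $j$, let $\sigma_j=\sigma_j(s)=\sin^2(\pi s\theta_j)$. Define
\[
r_\tau=\frac{\sigma_{\tau,0}}{\sigma_0},\quad
v_\tau=\Big(\frac{\sigma_{\tau,i}}{\sigma_{\tau,0}}\Big)_{i=1}^m,\quad
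Z=1+\sum_{\tau,i}v_{\tau,i}.
\]
Consider the following \emph{rules}, for all track indices $j$ and both values of $\tau$:
\begin{align}
(\sigma_j/\sigma_0)^8\,\sigma_0&<1,\label{r1}\\
r_1+r_2&<1.9\,s^2,\label{r2}\\
Z^{4\deg P}&<r_\tau,\label{r3}\\
4r_\tau P(M,v_{\bar\tau},v_\tau)^2&<r_1+r_2.\label{r4}
\end{align}
Multiply each rule by a power of $\sigma_0\sigma_{1,0}\sigma_{2,0}$ so that it becomes $B<C$, where $B$ and $C$ are polynomials divisible by this product. Let $A=11-(s^2+s_0^2)\sigma_0$. We impose, for every integer $s\ge1$,
\begin{align}
C^6-AB^6&>0\quad\text{for each rule},\label{s1}\\
(\sigma_0(s)-\sigma_{\tau,0}(1))^2&>0\quad\text{for }\tau=1,2.\label{s2}
\end{align}

\begin{lem}\label{lem:trig}
The system \eqref{s1}--\eqref{s2} has a real solution if and only if $M\in S$.
\end{lem}
\begin{proof}
Inequality~\eqref{s1} fails if $\sigma_0\sigma_{1,0}\sigma_{2,0}=0$. Otherwise $B\ge0$ and $C>0$. In that case~\eqref{s1} implies the rule if $A\ge1$. It holds if $A\le0$, and also if $B/C\le2/3$, because $11(2/3)^6<1$.

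For irrational $\theta_0$ with convergents $p_k/q_k$, put $\varepsilon_k=q_k\theta_0-p_k$. We use the standard relations~\cite{khinchin}
\begin{gather*}
\frac1{2q_{k+1}}<|\varepsilon_k|<\frac1{q_{k+1}},\quad
q_{k+1}\varepsilon_k-q_k\varepsilon_{k+1}=(-1)^k,\\
q_{k+1}\equiv q_{k-1}\ (\mathrm{mod}\ q_k),\quad \gcd(q_k,q_{k+1})=1.
\end{gather*}
Asymptotic notation refers to $k\to\infty$, with constants that may depend on $M$ and on the solution. Let $\theta=(\theta_{\tau,i})$.

\emph{Only if.} Take a solution. The numbers $\theta_0,\theta_{1,0},\theta_{2,0}$ are irrational, by the first sentence of the proof. At $s=q_k$ we have $A\ge11-\pi^2-o(1)$, so all rules hold there for large $k$.

\emph{Step 1: integer digits.} Write $q_k\theta=\mu_k+\chi_k$, where $\mu_k$ is a nearest integer vector. Rule~\eqref{r1} gives $\chi_k=O(q_{k+1}^{-7/8})$. Define
\begin{align*}
N_k&=(-1)^k(q_{k+1}\chi_k-q_k\chi_{k+1})\\
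&=(-1)^k(q_k\mu_{k+1}-q_{k+1}\mu_k),\\
\eta_k&=(-1)^k(\varepsilon_k\chi_{k+1}-\varepsilon_{k+1}\chi_k).
\end{align*}
Then $N_k$ is an integer vector, and
\begin{equation}\label{eq:size}
N_k=O(q_{k+1}^{1/8}),\qquad \eta_k=O(|\varepsilon_k|q_{k+1}^{-7/8}).
\end{equation}
The second expression for $N_k$ shows that $N_k\equiv N_{k-1}$ modulo $q_k$. So $\Delta_k=(N_k-N_{k-1})/q_k$ is an integer vector. Substitution gives
\begin{equation}\label{eq:dec}
\chi_l=\varepsilon_lN_k+q_l\eta_k\quad\text{for }l=k,k+1 .
\end{equation}
Thus $\theta-\theta_0N_k-\eta_k$ becomes integral when multiplied by $q_k$ or by $q_{k+1}$, and it is therefore integral.

Suppose that the $(\tau,0)$ entry of $N_k$ were eventually equal to some $N$. Since $\eta_k\to0$, we would have $\theta_{\tau,0}\equiv N\theta_0$ modulo $1$. Here $N\ne0$ by irrationality, so~\eqref{s2} would fail at $s=|N|$. Hence each of the two entries $(\tau,0)$ changes infinitely often.

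\emph{Step 2: one track changes at a time.} Call $k$ a \emph{jump} if $\Delta_k\ne0$, and consider only large jumps. By~\eqref{eq:size},
\begin{equation}\label{eq:jump}
N_k=q_k\Delta_k+O(q_k^{1/8}).
\end{equation}
So at a jump $\|N_k\|\ge q_k/2$, and~\eqref{eq:size} gives $q_k^8=O(q_{k+1})$. Now~\eqref{eq:dec} yields $\chi_k/\varepsilon_k=N_k+O(q_k^{-6})$. Passing to sines changes this ratio by a factor $1+O(q_{k+1}^{-7/4})$. Therefore, at $s=q_k$,
\begin{equation}\label{eq:read}
\sqrt{\sigma_j/\sigma_0}=|N_{k,j}|+o(1)\quad\text{for all track indices }j.
\end{equation}
Rule~\eqref{r2}, together with~\eqref{eq:jump}, implies $\Delta_{k,(1,0)}^2+\Delta_{k,(2,0)}^2\le1$. If $\Delta_{k,(\tau,0)}=0$, then $r_\tau=O(q_k^{1/4})$. Rule~\eqref{r3} gives $\sqrt{\sigma_{\tau,i}/\sigma_0}=\sqrt{v_{\tau,i}r_\tau}<r_\tau$, so $\Delta_k$ then vanishes on all of track $\tau$.

Each large jump thus belongs to exactly one track, on which $\Delta_k=(\pm1,d)$ with $d\in\ZZ^m$. Call $d$ its \emph{label}. By Step~1, both tracks have infinitely many jumps.

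\emph{Step 3: the labels solve~\eqref{eq:chain}.} Let $k$ be a jump. For either track $\tau$, let $l\le k$ be its latest jump, with label $d$. On this track $N_k=N_l$. By~\eqref{eq:jump} and~\eqref{eq:read}, at $s=q_k$,
\[
\sqrt{r_\tau}=q_l+O(q_l^{1/8}),\quad
\sqrt{v_{\tau,i}r_\tau}=|d_i|q_l+O(q_l^{1/8}).
\]
It follows that $d^2=v_\tau+O(Zr^{-7/16})$, where $r=\min(r_1,r_2)\to\infty$. Replacing $v_1,v_2$ by the squared labels changes $P$ by $O(Z^{\deg P}r^{-7/16})$, which is $O(r^{-3/16})$ by~\eqref{r3}.

If $\tau$ is the track of $k$, then $r_\tau>r_{\bar\tau}$, and~\eqref{r4} gives $P(M,v_{\bar\tau},v_\tau)^2<1/2$. Let $d$ be the label of $k$ and $d'$ the latest label on the other track. For large $k$, the integer $P(M,d'^2,d^2)$ has absolute value below $1$, so it is zero. Split the large jumps into maximal blocks on the same track. The labels of the last jumps of the blocks satisfy~\eqref{eq:chain}, so $M\in S$.

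\emph{If.} Let $d_1,d_2,\dots$ satisfy~\eqref{eq:chain}. Choose the partial quotients of $\theta_0$ so large that
\[
q_k\ge q_{k-1}^{100},\qquad q_k\ge\big(2+\max_{l\le k+1}\|d_l\|\big)^k .
\]
Let $\Delta_k$ equal $(1,d_k)$ on the track $\tau\equiv k\pmod 2$ and zero on the other. Put
\[
\theta=\sum_{l\ge1}\varepsilon_l\Delta_l,\qquad N_k=\sum_{1\le l\le k}q_l\Delta_l .
\]
Then $\|N_k\|=q_k^{1+o(1)}$, and $\theta\equiv\theta_0N_k+O(q_{k+2}^{-1/2})$ modulo integer vectors.

Let $s\ge1$ satisfy $A>0$, and let $\omega$ be the distance from $s\theta_0$ to $\ZZ$. Since $\sigma_0\ge4\omega^2$, we have $s\omega<2$ and $|s_0|\omega<2$. Define $k$ by $1/(2q_{k+1})\le\omega<1/(2q_k)$. Then $s<4q_{k+1}$, and a large $s_0$ makes $k$ large for all such $s$.

If $q_k\nmid s$, then $\omega\ge1/q_k-s/(q_kq_{k+1})$, which forces $s>q_{k+1}/2$ and $\omega<4/q_{k+1}$. If $q_k\mid s$, then $\omega\le s/q_{k+1}$. In both cases
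\[
s\ge q_k,\qquad \omega^2<2/q_{k+1}.
\]
Since $sq_{k+2}^{-1/2}=o(\omega)$, we get $s\theta\equiv(\pm N_k+o(1))\omega$. Since also $\|N_k\|^3\omega^2\to0$, the estimate~\eqref{eq:read} holds at $s$, uniformly in $s$. For $\tau\equiv k\pmod2$ it gives
\begin{gather*}
r_\tau\sim q_k^2,\qquad r_{\bar\tau}\sim q_{k-1}^2,\qquad Z=q_{k-1}^{o(1)},\\
(v_{\bar\tau},v_\tau)=(d_{k-1}^2,d_k^2)+O(q_{k-1}^{-1/2}).
\end{gather*}
Hence $B/C\to0$ in~\eqref{r1} and~\eqref{r3}, and $B/C\le1/1.9+o(1)$ in~\eqref{r2}. In~\eqref{r4} for $\tau$, the value of $P$ is $o(1)$ by~\eqref{eq:chain}. In~\eqref{r4} for $\bar\tau$, the left side is at most $q_{k-1}^{2+o(1)}=o(r_\tau)$. So for large $s_0$, every rule has $B/C\le2/3$ whenever $A>0$.

Finally, these estimates apply along $s=q_k$. For both tracks they give $0<\sigma_{\tau,0}(q_k)\to0$, so $\theta_{\tau,0}$ is irrational and $\sigma_{\tau,0}$ never vanishes. This proves~\eqref{s1}. They also give $r_\tau\to\infty$, which rules out $\theta_{\tau,0}\equiv N\theta_0$ for any integer $N$, because $\sin^2Nx\le N^2\sin^2x$. This proves~\eqref{s2}.
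\end{proof}

\begin{lem}\label{lem:rec}
There are integers $h,\ell$, a polynomial $F\in\ZZ[\xi_1,\dots,\xi_h]$, and finitely many pairs $(R,Q)$ of polynomials in $z$ with the following properties.
\begin{itemize}
\item[(i)] $Q(0)=1$, $\deg Q\le\ell$, and $\deg R<\ell$. Apart from $Q(0)$, all coefficients have the form $\xi_i-\xi_j$ with $i,j<h$.
\item[(ii)] $F(\xi)=0$ implies $\xi_h=2(1+\xi_1+\dots+\xi_{h-1})$.
\item[(iii)] $M\in S$ iff there is $\xi\ge0$ with $\xi_1=M$ and $F(\xi)=0$ such that all Taylor coefficients of every $R/Q$ are strictly positive.
\end{itemize}
\end{lem}
\begin{proof}
Take $M$, $s_0$, $\cos2\pi\theta_j$, and $\sin2\pi\theta_j$ as parameters. Consider the vector of monomials of bounded degree in $s$, $\cos2\pi s\theta_j$, and $\sin2\pi s\theta_j$. By the addition formulas, increasing $s$ by one multiplies it by an $\ell\times\ell$ matrix $E$ that is polynomial in the parameters. So each left side in \eqref{s1}--\eqref{s2}, as a sequence in $t=s-1$, has a generating function $R/Q$ with $Q=\det(I-zE)$ and $\deg R<\ell$. The coefficients are rational polynomials in the parameters.

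Treat the parameters and these coefficients as unknowns, subject to the defining equations and $\cos^2+\sin^2=1$. Set $\xi_1=M$, write every other unknown as a difference of two nonnegative ones, and add $\xi_h$ with the equation in~(ii). Let $F$ be the sum of the squares of all equations, with denominators cleared. Lemma~\ref{lem:trig} gives~(iii).
\end{proof}

We turn to FJ networks, and fix a rational $\rho\in(0,1/2]$. Outputs reveal only signs, and every agent used for a measurement has its own unknown gain and offset. The next lemma shows that exact identities can nevertheless be enforced.

\begin{lem}\label{lem:check}
Let $V$ be a network and $\cJ$ a set of its agents. Let $(\phi_i,\psi_i)$ be finitely many pairs of nonzero linear forms in its states, with nonnegative rational coefficients. One can add agents, to which no agent of $V$ listens, and prescribe outputs for them that are constant from time $3$ on, so that the following hold.
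\begin{itemize}
\item[(i)] In every run with these outputs, each $\phi_i(t)-\psi_i(t)$ is constant on $t\ge1$, and $\limsup_t\sum_{\ag f\in\cJ}\ag f(t)\le0$.
\item[(ii)] Suppose a run of $V$ has gains at most $\rho$, satisfies $\phi_i(t)=\psi_i(t)$ for all $i$ and $t\ge1$, and has $\sum_{\ag f\in\cJ}\ag f(t)=O((\rho/2)^t)$. Then it extends to a run with these outputs and gains at most $\rho$.
\end{itemize}
The number of added agents and their outputs do not depend on $\rho$ or on the coefficients. The coefficients of each $\psi_i$ enter only one row.
\end{lem}
\begin{proof}
Add a disjoint copy of $V$ with all outputs $1^\infty$, and let $\phi_i'$ be the form $\phi_i$ evaluated on the copy. Call $\phi_i+\phi_i'$ and $\psi_i+\phi_i'$ the \emph{tested forms}. Put $w=\rho/4$. Add the first four agents below once, and the last five once for each tested form $\zeta$.
\begin{center}
\begin{tabular}{lll}
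\hline
agent & listens to & outputs\\
\hline
$\ag k$ & a private constant with outputs $1^\infty$ & $01^\infty$\\
$\ag e$ & $w\ag e+(1-w)\ag k$ & $10^\infty$\\
$\ag e'$ & $\ag e'+\ag k$ & $10^\infty$\\
$\ag o'$ & $\sum_{\ag f\in\cJ}\ag f+\ag e'+\ag k$ & $10^\infty$\\
\hline
$\ag l$ & a private constant with outputs $0^\infty$ & $10^\infty$\\
$\ag p$ & $\zeta+\ag l$ & $1^\infty$\\
$\ag m$ & $\ag m+\ag p+\ag k$ & $101^\infty$\\
$\ag c$ & $\ag m+w\ag k$ & $1101^\infty$\\
$\ag o$ & $\ag m+\ag e+\ag k$ & $10^\infty$\\
\hline
\end{tabular}
\end{center}

(i) An agent with initial output $1$ has a nonnegative offset. If its state at time $t+1$ is negative, then its gain is positive and its input at time $t$ is negative.

For $t\ge1$ we have $\ag k(t)=\ag k(1)\ge0$, and
\[
\ag e(t+1)=a_{\ag e}w\,\ag e(t)+\big[a_{\ag e}(1-w)\ag k(1)+b_{\ag e}\big].
\]
The bracket is nonnegative, so $0>\ag e(t+1)\ge w\ag e(t)$, and $\ag e(t)=O(w^t)$. Letting $t\to\infty$ shows that the bracket is zero. Hence $\ag k(t)=0$ for $t\ge1$. In the same way $\ag e'(t)\to0$, and the outputs of $\ag o'$ give the claim about $\cJ$.

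Fix $\zeta$ and let $\nu=a_{\ag m}/3>0$. For $t\ge1$,
\begin{equation}\label{eq:m}
\ag m(t+1)=\nu(\ag m(t)+\ag p(t))+b_{\ag m}.
\end{equation}
For $t\ge2$ all terms are nonnegative, and the outputs of $\ag o$ give $\ag m(t)<-\ag e(t)=O(w^t)$. Thus $b_{\ag m}=0$.

We claim that $\nu>w$. This is clear if $a_{\ag m}=1$. Otherwise $b_{\ag m}=0$ gives $\ag m(0)=0$, so $\ag m(1)\ge\nu\ag k(0)$. Since $\ag c(2)<\ag c(1)$, the input of $\ag c$ decreases from time $0$ to time $1$, that is, $\ag m(1)<w\ag k(0)$. The claim follows because $\ag k(0)<0$.

If $\ag m(t_0)>0$ for some $t_0\ge2$, then~\eqref{eq:m} gives $\ag m(t)\ge\nu^{t-t_0}\ag m(t_0)$, which contradicts $\ag m(t)=O(w^t)$. So $\ag m(t)=\ag p(t)=0$ for $t\ge2$, and $\ag p(1)=-\ag m(1)>0$. The gain of $\ag p$ is therefore positive, and its input is constant on $t\ge1$. As $\ag l$ is a pulse, $\zeta$ is constant on $t\ge1$. Subtracting the two tested forms of a pair proves~(i).

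(ii) On the copy use the gains of $V$ and the states $b-u(t)$, where the scalar $b>0$ is so large that they are positive. Each tested form then has a constant positive value on $t\ge1$. Give the other added agents gain $\rho$. For a large $\alpha$, set $\ag k(0)=-\alpha$ and $\ag k(1)=0$, and start $\ag e,\ag e',\ag o',\ag p,\ag m,\ag o$ at zero. Set $\ag l(1)=-\zeta(1)$, and choose $\ag l(0)$ so that $\ag p(1)=\rho\alpha/3$. For large $\alpha$ we have $\ag l(0)>0$, so the pulses and their constants have the required signs.

For $t\ge1$ we obtain $\ag e(t)<0$ and $\ag e'(t)=-\alpha(\rho/2)^t$. Also $\ag m(1)=-\rho\alpha/3$, and $\ag m(t)=\ag p(t)=0$ for $t\ge2$. The inputs of $\ag o$ and, for large $\alpha$, of $\ag o'$ are always negative. The inputs of $\ag c$ are a positive multiple of $-\rho/4,-\rho/3,0,0,\dots$, so a suitable $\ag c(0)>0$ gives the outputs $1101^\infty$.
\end{proof}

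The following network supplies the signals to be checked. We only need it to be capable of producing them, and nothing is assumed about its other runs.

\begin{lem}\label{lem:gen}
For every $\ell$ there is a network, independent of $\rho$, with two distinguished agents $\ag G^\pm$ and constant prescribed outputs for all others, that has the following property. Let $R,Q$ be real polynomials with $Q(0)=1$, $\deg Q\le\ell$, and $\deg R<\ell$. For all small $\beta>0$, some run with gains at most $\rho$ has the prescribed outputs and
\[
\hat{\ag G}^\pm(z)=\pm(\beta z)^3R(\beta z)/Q(\beta z).
\]
\end{lem}
\begin{proof}
Take pulses $\ag K^\pm$ and agents $\ag H^\pm$. For each of $\ag H^\pm$, each $\ag f\in\{\ag H^+,\ag H^-,\ag K^+,\ag K^-\}$, and each $1\le i\le\ell+1$, take a private chain of $i$ relays starting from $\ag f$. Each of $\ag H^\pm$ listens to the sum of the ends of its chains.

Choose $\hat{\ag K}^\pm=\pm1$, start the chains and $\ag H^\pm$ at zero, and give the pulses and $\ag H^\pm$ gain $\rho$. A chain of length $i$ contributes $cz^{i+1}\hat{\ag f}$, and gains at most $\rho$ realize every small $c\ge0$. Let $U,Y$ be polynomials with small coefficients, supported on the degrees $2,\dots,\ell+2$. Split $U=U_+-U_-$ by the signs of its coefficients. We can then arrange that
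\[
\hat{\ag H}^\pm=U_+\hat{\ag H}^\pm+U_-\hat{\ag H}^\mp\pm Y,
\]
whose unique solution is $\hat{\ag H}^\pm=\pm Y/(1-U)$. With $L(z)=1-Q'(0)z$, the product $LQ$ has no linear term. So for small $\beta$ we may take
\[
U=1-(LQ)(\beta z),\qquad Y=(\beta z)^2(LR)(\beta z).
\]
Add a large $b>0$ to all states introduced so far, so that all their outputs are $1^\infty$. Add a constant $\ag n$ with state $-b$ and outputs $0^\infty$. Let $\ag G^\pm$ listen to $\ag H^\pm+\ag n$, with gain $2\beta$ and initial state zero.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
For every $\Sigma^1_1$ set $S$ there are an integer $n$ and a sequence $\tilde y$ in $\{0,1\}^n$, constant from time $3$ on, with the following property. For every $\bar\rho>0$ there are directed networks $W_M$ on $n$ agents, computable from $M\in\NN$ and differing only in one row, such that:
\begin{itemize}
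\item[(i)] if $M\notin S$, no configuration on $W_M$ generates $\tilde y$;
\item[(ii)] if $M\in S$, some configuration with $\min_i\lambda_i\ge1-\bar\rho$ and $\|(I-\Lambda)W_M\|\le\bar\rho$ generates $\tilde y$.
\end{itemize}
In particular, the Problem is $\Sigma^1_1$-complete, already for $\kappa=0$.
\end{thm}
\begin{proof}
\emph{Construction.} We build a network $V$. For each pair $(R,Q)$ of Lemma~\ref{lem:rec}, take a copy of the network of Lemma~\ref{lem:gen}, and prescribe $1^\infty$ for $\ag G^+$ and $1110^\infty$ for $\ag G^-$. Add a pulse $\ag K$, whose constant has outputs $0^\infty$, and relays $D_0\ag K,\dots,D_h\ag K$ of $\ag K$. Add a relay $\ag w$ of $D_0\ag K$ with outputs $0010^\infty$.

Whenever $D_j\ag f$ with $\ag f\ne\ag K$ occurs below, it denotes a new relay of $\ag f$. It comes with a \emph{helper} $\ag h$ that listens to $\ag f+\ag K$, and with the identity
\begin{equation}\label{i0}
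2\ag h=D_j\ag f+D_j\ag K .
\end{equation}
Let $\cJ$ consist of $\ag K$, all $\ag G^+$, all $D_j\ag f$ (including $\ag f=\ag K$), and all helpers. These agents have outputs $1^\infty$.

Let $F^*(\xi_0,\dots,\xi_h)$ be the homogenization of $F$, with the factors of each monomial in a fixed order. For $Y=zQ$ or $Y=z^4R$, let $Y[\ag f]$ be the linear form obtained by replacing each term $\xi_jz^i$ by $D_jD_0^{i-1}\ag f$, and the term $z$ of $zQ$ by $D_0\ag f$. We add the identities
\begin{align}
D_1\ag K&=M\,D_0\ag K,\label{i1}\\
F^*(D_0,\dots,D_h)\,D_0\ag K&=0,\label{i2}
\end{align}
and, for each pair $(R,Q)$,
\begin{align}
\ag G^++\ag G^-&=0,\label{i3}\\
(zQ)[\ag G^+]&=(z^4R)[\ag K].\label{i4}
\end{align}
In each identity, move negative terms to the other side and add $\ag K$ to both sides. Lemma~\ref{lem:check} then gives $W_M$ and $\tilde y$. The number $M$ occurs only on the right side of~\eqref{i1}, hence in one row. Neither $n$ nor $\tilde y$ depends on $M$ or $\rho$, so we may take $\rho\le\bar\rho/\sqrt n$.

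\emph{Proof of (ii).} Take $\xi$ from Lemma~\ref{lem:rec}, put $\xi_0=1$, and let $\beta>0$ be small. Use the runs of Lemma~\ref{lem:gen}, and choose $\hat{\ag K}=1$ with gain $\rho$. Start every $D_j\ag f$ and its helper at zero, with gain $\beta\xi_j\le\rho$. Then $D_j$ multiplies generating functions by $\beta\xi_jz$, and \eqref{i0}--\eqref{i4} hold.

The coefficients of $R/Q$ are positive, so $\ag G^-$ and the agents of $\cJ$ have the prescribed outputs. These coefficients grow at most exponentially, so the states in $\cJ$ are $O((\rho/2)^t)$ for small $\beta$. Give $\ag w$ gain $\rho$ and offset $-\rho\beta/2$, and give all constants gain $\rho$. Lemma~\ref{lem:check}(ii) completes the run. Finally, $\|(I-\Lambda)W_M\|\le\rho\sqrt n\le\bar\rho$.

\emph{Proof of (i).} Suppose that a run has outputs $\tilde y$. We show that $M\in S$. The states in $\cJ$ are nonnegative, so they tend to zero by Lemma~\ref{lem:check}(i). This has three consequences. First, $\ag K(t)=0$ for $t\ge1$. Second, every $D_j\ag f$ and every helper has offset zero, since it listens only to $\cJ$. Third, \eqref{i0}, \eqref{i1}, \eqref{i2}, and~\eqref{i4} hold exactly for $t\ge1$.

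Let $\beta_j$ be the gain of $D_j\ag K$, and put $\beta=\beta_0$ and $\alpha=\ag K(0)$. The state of $D_j\ag K$ is $\beta_j\alpha$ at time $1$ and zero afterwards. Since $\ag w(2)>\ag w(3)$, we have $\beta\alpha>0$. Define $\xi_j=\beta_j/\beta\ge0$.

Call $\ag f$ \emph{active} if $\ag f(t)\ne0$ for some $t\ge1$. Let $a$ and $a'$ be the gains of $D_j\ag f$ and of its helper. Identity~\eqref{i0} says that
\[
a'(\ag f(t)+\ag K(t))=a\,\ag f(t)+\beta_j\ag K(t),\qquad t\ge0 .
\]
If $\ag f$ is active, some $t\ge1$ gives $a'=a$, and then $t=0$ gives $a=\beta_j$. Whether or not $\ag f$ is active, it follows that
\[
(D_j\ag f)(t+1)=\beta_j\ag f(t),\qquad t\ge1 .
\]
Evaluating~\eqref{i1} at time $1$ gives $\xi_1=M$. Evaluating~\eqref{i2} at time $1+\deg F$ gives $\beta\alpha F^*(\beta_0,\dots,\beta_h)=0$, so $F(\xi)=0$.

By Lemma~\ref{lem:rec}(ii), $\beta_j\le\beta_h/2<1$ for $0\le j<h$. An agent with offset zero and gain below one starts at zero. Hence
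\begin{equation}\label{eq:op}
\widehat{D_j\ag f}=\beta\xi_jz\,\hat{\ag f}
\end{equation}
whenever $j<h$ and $\ag f$ is active or equal to $\ag K$.

By~\eqref{i3} and Lemma~\ref{lem:check}(i), $\ag G^++\ag G^-$ is constant on $t\ge1$. The outputs at time $1$ show that this constant is nonnegative. For $t\ge3$ we have $\ag G^-(t)<0$, and therefore $\ag G^+(t)>0$. In particular $\ag G^+$ is active. By~\eqref{eq:op}, so are all $D_0^i\ag G^+$ and $D_0^i\ag K$ with $i\ge1$.

Thus~\eqref{eq:op} applies to every relay in~\eqref{i4}, and both sides of~\eqref{i4} vanish at time $0$. We obtain
\[
\beta z\,Q(\beta z)\,\hat{\ag G}^+(z)=\alpha(\beta z)^4R(\beta z).
\]
The coefficient of $z^t$ in $R/Q$ is therefore $\ag G^+(t+3)/(\alpha\beta^{t+3})>0$. Lemma~\ref{lem:rec}(iii) gives $M\in S$.

Taking $S$ complete proves hardness. Membership in $\Sigma^1_1$ was noted in Section~\ref{sec:pre}.
\end{proof}

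\begin{rmk}
By (F2), neither the compatible nor the incompatible instances form a recursively enumerable set. So no sound algorithm confirms all compatible instances, and none refutes all incompatible ones, even if it may run forever on the rest. This covers every effective scheme that refines abstractions, and it remains true with an oracle for the halting problem. Remark~\ref{rmk:margin} shows that the margin is the assumption that makes the difference.
\end{rmk}

The theorem also limits approximate simulation itself, regardless of how an abstraction is found.

\begin{prop}\label{prop:noncomp}
There is an integer $n$ such that, for every $\bar\rho>0$, some directed network $W$ on $n$ agents has a configuration with the following properties.
\begin{itemize}
\item[(i)] $\|(I-\Lambda)W\|\le\bar\rho$, and the outputs are constant from time $3$ on.
\item[(ii)] No configuration on $W$ with hyperarithmetical entries has the same outputs. Hence none $\delta$-approximately simulates it for any $\delta<1/n$.
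\end{itemize}
\end{prop}
\begin{proof}
Apply Theorem~\ref{thm:main} to a $\Sigma^1_1$-complete set $S$. Let $S'\subseteq S$ consist of those $M$ for which a hyperarithmetical configuration on $W_M$ generates $\tilde y$. By (F3), $S'$ is $\Pi^1_1$, and by (F2), $S$ is not. Take $M\in S\setminus S'$ and the configuration of Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{rmk}
If the observations may eventually have period two, the Problem is $\Sigma^1_1$-complete for every fixed rational $\kappa\in[0,1/2)$. Choose $r\in\NN$ with $\lfloor\kappa(n+2r)\rfloor=r$. It exists because the left side minus $r$ is nonnegative at $r=0$, drops by at most one per step, and tends to $-\infty$. Add $r$ constants with observations $0,1,0,1,\dots$ and $r$ with $1,0,1,0,\dots$. They make $2r$ errors in any two consecutive steps, and they can make exactly $r$ at each step. So the tolerance is met iff the original agents can be matched exactly.
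\end{rmk}

\section{Illustrative Example}\label{sec:ex}
The way in which a constant observation forces an equation can be seen with three agents. Let $\gamma=1/2$ and
\[
W=\begin{bmatrix}1&0&0\\1&0&0\\0&\frac12&\frac12\end{bmatrix},\qquad
\begin{aligned}\tilde y(0)&=(1,0,1),\\ \tilde y(t)&=(1,1,0),\ \ t\ge1 .\end{aligned}
\]
The configuration $x(0)=(\frac34,\frac14,\frac12)$, $\lambda=(\frac12,\frac12,\frac12)$ gives $x(t)=(\frac34,\frac12,\frac12-4^{-t-1})$ for $t\ge1$, so it generates $\tilde y$.

Agents $2$ and $3$ play the roles of $\ag k$ and $\ag e$ in Lemma~\ref{lem:check}, with $w=1/2$. The argument given there shows that \emph{every} configuration generating $\tilde y$ has $x_2(t)=\gamma$ for $t\ge1$ and $x_3(t)\to\gamma$. All of them therefore violate~\eqref{eq:margin} for every $\delta\in(0,1]$.

No finite horizon $T\ge1$ reveals this. Adding $4^{-T-1}/2$ to all initial opinions keeps the outputs up to time $T$ and moves every opinion off the threshold. Agent $3$ then changes sides at time $T+1$.

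\section{Conclusion}\label{sec:con}
On directed networks, exact compatibility of the FJ model with eventually constant binary observations is $\Sigma^1_1$-complete, and compatible parameters need not be computable. Contraction and exact knowledge of the network do not replace the margin assumption in an all-time simulation theorem. Our construction uses directed cycles and many agents. We leave open the complexity on undirected networks, the smallest number of agents that gives undecidability, and the problem of distinguishing exact compatibility from a large Hamming error.

\end{document}
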